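# The Packet Rate Needed to Stabilize Interconnected Multiagent Systems with Matched Uncertainties under Denial of Service: Theoretical Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a shared medium must be in order to stabilize $N$ physically interconnected agents under denial of service (DoS) attacks of bounded average frequency and duration. The agents are drawn from a compact family of controllable linear models, and their graph is connected and has bounded degree. The interconnections are matched, norm-bounded and otherwise unknown, and each packet updates a bounded number of actuators. For open-loop unstable agents, we prove that the least packet rate is $o(N)$ if and only if deleting $o(N)$ agents breaks the graph into pieces of size $o(N)$. For such agents the rate is always at least of order $N/\ln N$, and it has this order on planar graphs. For identical agents on a $d$-dimensional grid, with one actuator per packet, it is asymptotically $\nu N/(2(1-1/\tau_d)\ln N)$. Here $\nu>0$ is the worst-case open-loop growth rate and $1/\tau_d$ is the DoS duty cycle. The lower bounds hold for all deterministic protocols, including event-triggered ones that see the entire state. The upper bounds use state-independent schedules and high-gain input pulses, and assume no noise or delay.

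## Introduction

In a large interconnected multiagent system (MAS), many agents share one communication medium, and an attacker may jam it. The following work models this situation by an uncertain agent layer and a control layer subject to DoS, and uses event triggering to save transmissions:

- *Rezaei V., "Event-Triggered Distributed Stabilization of Interconnected Multiagent Systems with Abnormal Agent and Control Layers: Theoretical Analysis," arXiv, Sep 2021* [1].

It gives a sufficient stability condition for one design. This leaves open how much communication the best possible control layer needs, how that amount depends on the agent layer, and how much of it event triggering can save.

The DoS model comes from [2]. For an exactly known plant whose whole state fits in one packet, [3] shows that $1/\tau_d+h/\tau_f<1$ is the sharp condition, where $h$ is the transmission period and $1/\tau_f$ is the attack frequency. For $N$ interconnected agents, the round-robin analysis of [4] requires $1/\tau_d+Nh/\tau_f$ to be below a constant smaller than one, and hence a packet rate at least linear in $N$. The sufficient rates for the protocols in [5], [6] also grow at least linearly with the number of nodes. We know of no earlier bound on the scaling with $N$ that applies to all controllers and schedules in this setting.

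In this paper, we characterize the bounded-degree graphs on which a sublinear rate is possible for unstable agents with matched uncertainties. For identical agents on grids, we also find the optimal rate with its constant. The closest result in spirit is [7], where the cutwidth of a graph governs the budget for curing an epidemic. There the infection spreads by random discrete events, whereas here every state leaks into its neighbors continuously. A logarithm of the time resolution also appears, for a different reason, in the encoding bounds of [8]. We borrow the shifted partitions of [9] and a standard recursive separation argument (see [10]).

## Overview and Theoretical Analysis

The agent layer is a connected simple undirected graph $\mathcal G$ with $N$ vertices and degrees at most $D$. Agent $i$ has neighbors $\mathcal N_i$, state $x_i\in\mathbb R^n$, and dynamics

$$\dot x_i=A_ix_i+B_i(u_i+f_i),\qquad \|f_i(t)\|\le\gamma\sum_{j\in\mathcal N_i}\|x_j(t)\|. \tag{1}$$

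Here $\gamma>0$, and each $(A_i,B_i)$ belongs to a fixed compact set $\mathcal M$ of controllable pairs. Every measurable $f$ satisfying (1) is *admissible*. Equivalently, $f_i=\sum_{j\in\mathcal N_i}\Delta_{ij}(t)x_j$ with measurable couplings $\|\Delta_{ij}(t)\|\le\gamma$. Unlike in [1], the uncertainty is required to be matched, and it acts independently on each edge. We write $\|x\|_\infty=\max_i\|x_i\|$.

The control layer may send one packet at each *slot time* $0,h,2h,\dots$. Each actuator executes a stored *program*, which is a locally integrable input signal for all future time and is initially zero. A delivered packet *updates* at most $k$ agents, meaning that it replaces their programs. The recipients and their new programs may be arbitrary deterministic functions of the past states of all agents and of the past attacks. This includes zero-order and model-based holds under any triggering rule. The protocol of [1], with broadcasts confined to slot times, is a case in which $k$ is one plus the maximum degree of its control graph.

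A packet is lost if it is sent during one of a sequence of disjoint DoS intervals. Let $n_a(s,t)$ be the number of these intervals that begin in $[s,t]$, and let $\Xi(s,t)$ be the attacked part of $[s,t]$.

**Feature 1** (DoS frequency). For all $t\ge s\ge0$, $\;n_a(s,t)\le\pi_f+(t-s)/\tau_f$. ◀

**Feature 2** (DoS duration). For all $t\ge s\ge0$, $\;|\Xi(s,t)|\le\pi_d+(t-s)/\tau_d$. ◀

The constants $\tau_f>0$, $\tau_d>1$, $\pi_f\ge1$ and $\pi_d\ge\tau_f/\tau_d$ are known and independent of $N$. The last two inequalities ensure that the attack with period $\tau_f$ and duty cycle $1/\tau_d$ is allowed. We put $\eta=1-1/\tau_d$.

The objective is that, for some $b_\star,\sigma_\star>0$ which may depend on the MAS,

$$\|x(t)\|_\infty\le b_\star e^{-\sigma_\star t}\|x(0)\|_\infty \tag{2}$$

for all initial states, admissible uncertainties and allowed attacks. The *least packet rate* $R_k$ is the infimum of $1/h$ over all control layers that achieve (2).

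Our upper bounds use the following control layer, which has $k=1$.

**Design Procedure 1.**

1. Color the agents with $\chi\ge2$ colors so that neighbors differ. Choose a list of $q$ sets of agents, called *clusters*, each with at most $K$ agents of each color. For an integer $\rho$, every ball of radius $\rho$ in $\mathcal G$ must lie inside at least $s_1\ge1$ clusters and meet at most $s_2$.
2. Choose $\epsilon\in(0,1/2]$ and a multiple $\tau$ of $h$ with $Kh\le(1-\epsilon)\tau$. A *pass* lasts $\tau$ and serves the agents of one color in one cluster. In its first $K$ slots, these agents send their current states to their own actuators, one at a time.
3. On delivery, the actuator applies a *pulse*, followed by zero. The pulse is the minimum-energy input that takes the uncoupled agent from the received state to the origin in time $\epsilon\tau$. It ends within its pass.
4. For an integer $g\ge1$, an *attempt* consists of $m=(g+1)(\chi-1)+1$ passes on one cluster, with the colors in cyclic order. Repeat it until acknowledgments show an attempt with no lost packet, and then move to the next cluster. A *cycle* is one run through the list. Cycles are repeated forever. ◀

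A pulse erases an agent's state, apart from what leaks in from its neighbors. If they are erased within a time of order $\tau$, the leak is of order $\tau$. Small clusters allow a small $\tau$, and the resulting contraction pays for a long wait.

We need two more quantities. The *integrity* of $\mathcal G$ [11] is

$$\iota=\min_Z\big(|Z|+\text{size of the largest component of }\mathcal G-Z\big),$$

where $Z$ ranges over sets of agents. For identical agents, let $\Psi(t)$ be the supremum of $\|x(t)\|_\infty$ over all solutions of (1) on finite subsets of the lattice $\mathbb Z^d$, with $u=0$ and $\|x(0)\|_\infty\le1$. Since $\Psi$ is submultiplicative, the growth rate $\nu=\lim_{t\to\infty}t^{-1}\ln\Psi(t)$ exists. Moreover, for each $\bar\nu>\nu$ there is $\bar c$ with

$$e^{\nu t}\le\Psi(t)\le\bar c\,e^{\bar\nu t}. \tag{3}$$

For example, scalar agents $\dot x_i=ax_i+u_i+f_i$ have $\nu=a+2d\gamma$.

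**Theorem 1.** *Fix $\mathcal M$, $\gamma$, $D$, $k$ and the DoS constants. There are $c,C,N_0>0$ such that the following hold.*

1. *For every agent layer (1),*
$$R_k\le R_1\le\frac{CN}{\ln(eN/\iota)}.$$

2. *If every state matrix in $\mathcal M$ has an eigenvalue with positive real part and $N\ge N_0$, then*
$$R_k\ge c\max\Big\{\frac N{\ln N},\ \frac{\iota^2}{N\ln(eN/\iota)}\Big\}.$$
*Thus, along any sequence of such agent layers with $N\to\infty$, we have $R_k=o(N)$ if and only if $\iota=o(N)$. If the graphs are planar, then $R_k=\Theta(N/\ln N)$.*

3. *Fix $d\ge1$ and one controllable pair $(A,B)$ with $\nu>0$; the matrix $A$ may be stable. For identical agents on the cubic grid $\{1,\dots,N^{1/d}\}^d$, as $N\to\infty$,*
$$R_1=(1+o(1))\,\frac{\nu}{2(1-1/\tau_d)}\,\frac N{\ln N}.$$

*The upper bounds are attained by Design Procedure 1. At rates below the lower bounds, every control layer has an unbounded trajectory.*

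Item 3 places the asymptotic resilience boundary on grids at

$$\frac1{\tau_d}+\frac{\nu Nh}{2\ln N}=1.$$

The schedule that attains it does not depend on the states, so no triggering rule with $k=1$ can move this boundary.

These are asymptotic limits rather than tuning rules: the pulses and the overshoot $b_\star$ may grow polynomially in $N$. Also, the bounds in items 1 and 2 do not match for every intermediate size of $\iota$.

*Proof.* The three parts below follow the three items. The letters $c,C$ denote positive constants that may change from line to line and do not depend on $N$, $\mathcal G$, $h$ or $\tau$.

***(Part 1)*** Fix $\epsilon,\chi,s_1,s_2$. Fix also $\bar c,\bar\nu>0$ such that all solutions with $u=0$ obey $\|x(t)\|_\infty\le\bar ce^{\bar\nu t}\|x(0)\|_\infty$. We first find $g,\tau_0,C_\rho$, independent of $\mathcal G$, $q$ and $K$, such that Design Procedure 1 achieves (2) whenever

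$$\tau\le\tau_0,\qquad\rho\ge C_\rho\ln\frac1\tau,\qquad(\chi-1)\bar\nu q\tau\le(1-\epsilon)\eta s_1\ln\frac1\tau. \tag{4}$$

We set

$$Q=\frac{2(\pi_d+1)}\eta,\qquad J=3+2\pi_f+\frac{2Q}{\tau_f},\qquad g=\Big\lceil\frac{2(2+s_2Jn)}\epsilon\Big\rceil,$$

and then take $\tau$ small. Fix an attack and the couplings $\Delta_{ij}(\cdot)$. The schedule is then fixed, and the closed loop is linear.

*(Subpart 1.1 – One agent)* Let $\theta=\epsilon\tau$. By the Cayley–Hamilton theorem, $e^{At}=\sum_{l<n}\phi_l(t)A^l$ with $\phi_l(t)=t^l/l!+O(t^n)$, uniformly on $\mathcal M$. For a polynomial $P$ of degree less than $n$ and $\varphi(t)=\theta^{-1}P(t/\theta)$,

$$\int_0^\theta\phi_l(-t)\varphi(t)\,dt=\theta^l\int_0^1\Big(\frac{(-s)^l}{l!}+O(\theta)\Big)P(s)\,ds.$$

The limiting moment matrix is nonsingular. Hence, for any reals $z_l$, some $\varphi$ satisfies

$$\int_0^\theta e^{-At}\varphi(t)\,dt=\sum_{l<n}z_lA^l,\qquad|\varphi|\le C\theta^{-1}\max_l\theta^{-l}|z_l|.$$

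The input $-\varphi v$ steers $\sum_lz_lA^lBv$ to zero in time $\theta$. The pulse has no larger $L^2$ norm, so Cauchy–Schwarz bounds its $L^1$ norm. For a state $e^{As}Bv$ with $0\le s\le m\tau$, we have $|z_l|\le C\theta^l$, and this norm is at most $C\|v\|$. An arbitrary state can be written as $\xi=\sum_lA^lBv_l$ with $\|v_l\|\le C\|\xi\|$, and then the norm is at most $C\tau^{1-n}\|\xi\|$.

During an attempt that starts at $t_0$, the state $x_i$ is a superposition of contributions from $x_i(t_0)$ and from $B_if_i(s)\,ds$. Each contribution evolves freely until the next delivered sample and is then erased by its pulse. Whichever packets are lost,

$$\|x_i(t)\|\le C\tau^{1-n}\|x_i(t_0)\|+C\int_{t_0}^t\|f_i\|. \tag{5}$$

If a sample of agent $i$ is delivered at $t'$, then for $t\ge t'+\theta$ within the attempt,

$$\|x_i(t)\|\le C\int_{t'}^t\|f_i\|. \tag{6}$$

*(Subpart 1.2 – One attempt)* Take a set $\mathcal B$ of agents and delete its couplings to the outside. Let $Y$ be the largest value of $\|x\|_\infty$ on $\mathcal B$ during an attempt. By (5), $Y\le C\tau^{1-n}\|x(t_0)\|_\infty+C\tau Y$, and so

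$$Y\le C\tau^{1-n}\|x(t_0)\|_\infty. \tag{7}$$

Suppose now that $\mathcal B$ lies inside the cluster and that no packet is lost. Let $Y_r$ be the supremum of $\|x_i(t)\|$ over those $i\in\mathcal B$ and $t$ in the attempt for which some pass numbered $r$ or higher has served $i$ and ended by time $t$. When an agent is sampled in pass $r'\ge\chi$, each of its neighbors has been served in one of the preceding $\chi-1$ passes. Thus (6) gives $Y_r\le C\tau Y_{r-\chi+1}$ for $r\ge\chi$.

We have $Y_1\le Y$, and every agent is served in a pass numbered at least $m-\chi+1=g(\chi-1)+1$. Therefore

$$\|x(t_0+m\tau)\|_\infty\le C\tau^{g+1-n}\|x(t_0)\|_\infty. \tag{8}$$

*(Subpart 1.3 – Time lost to DoS)* Consider consecutive attempts of total length $t$. A failed attempt either lies within one DoS interval or contains an endpoint of one. At most $2(1+\pi_f+t/\tau_f)$ attempts are of the second kind. Thus the failed attempts take a total time of at most $\pi_d+1+(1/\tau_d+o(1))t$, where $o(1)$ refers to $\tau\to0$.

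It follows that consecutive failures last at most $Q$. So, in one cycle, each cluster has at most $J$ attempts in which any packet is delivered. It also follows that the cycle length satisfies $T\le(qm\tau+\pi_d+1)/(\eta-o(1))$. Since $m\le(g+2)(\chi-1)$, condition (4) gives

$$\bar\nu T\le(1-\epsilon/2)(g+2)s_1\ln(1/\tau). \tag{9}$$

*(Subpart 1.4 – One cycle)* Let the cycle be $[0,T]$. Fix an agent $i$, and let $\mathcal B$ be its ball of radius $\rho$. Let $x^{\mathcal B}$ be the closed-loop solution on $\mathcal B$ with the outside couplings deleted, and with the same initial state and delivery times.

This system receives input in at most $s_2J$ attempts. All of them satisfy (7), and at least $s_1$ satisfy (8). Between them it evolves with $u=0$. By (9) and the choice of $g$,

$$\|x^{\mathcal B}(T)\|_\infty\le Ce^{\bar\nu T}\tau^{s_1g-s_2J(n-1)}\|x(0)\|_\infty\le C\tau\|x(0)\|_\infty. \tag{10}$$

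Similarly, $\|x^{\mathcal B}(t)\|_\infty\le\tau^{-C_1}\|x(0)\|_\infty$ on $[0,T]$ for a constant $C_1$.

Let $X=\max_{[0,T]}\|x\|_\infty$. For $j\in\mathcal B$, put $\tilde x_j=e^{-\operatorname{dist}(i,j)}(x_j-x_j^{\mathcal B})$. These variables start at zero and obey the same local closed-loop equations. Their matched inputs have norm at most $e\gamma D\|\tilde x\|_\infty+\gamma De^{-\rho}X$.

Hence $\|\tilde x\|_\infty+e^{-\rho}X$ grows by a factor of at most $C\tau^{1-n}$ in each attempt with input, by (5). At other times it grows at a bounded exponential rate, by Gronwall's inequality. Using (9) and enlarging $C_1$, we obtain

$$\|x_i(t)-x_i^{\mathcal B}(t)\|\le\tau^{-C_1}e^{-\rho}X.$$

Take $C_\rho=2C_1+1$. Maximizing over $i$ and $t$ gives $X\le\tau^{-C_1}\|x(0)\|_\infty+\tau^{C_1+1}X$, so $X\le2\tau^{-C_1}\|x(0)\|_\infty$. Then (10) yields

$$\|x(T)\|_\infty\le(C+2)\tau\|x(0)\|_\infty\le\tfrac12\|x(0)\|_\infty.$$

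Cycles have bounded length and bounded overshoot, so (4) implies (2).

*(Subpart 1.5 – Clusters for a general graph)* Take $\epsilon=1/2$, $\chi=D+1$, $s_1=1$, $s_2=2$, $\bar c=1$, $\bar\nu=\max_{\mathcal M}(\|A\|+\gamma D\|B\|)$ and $h=\tau/(2K)$. The last condition in (4) becomes $q\tau\le c_1\ln(1/\tau)$ for a constant $c_1$. Put $\Lambda=\ln(eN/\iota)$ and

$$\tau=e^{-c_2\Lambda},\qquad\rho=\lceil C_\rho c_2\Lambda\rceil,\qquad K=\Big\lceil\frac{4N\tau}{c_1c_2\Lambda}\Big\rceil,$$

where $c_2(1+3C_\rho\ln(D+1))=1/2$. If $\Lambda$ exceeds a large constant, then $\tau\le\tau_0$ and $K\ge\iota(D+1)^{3\rho}$.

Let $Z$ attain the integrity. The agents within distance $3\rho$ of $Z$ form one cluster. From each component of $\mathcal G-Z$, remove the agents within distance $\rho$ of $Z$. Merge the remaining sets as long as two of them have size at most $K/2$, and use the results as the other clusters. All clusters have size at most $K$, and $q\le2N/K+2$.

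A ball of radius $\rho$ lies in the first cluster if its center is within distance $2\rho$ of $Z$, and otherwise it lies in one of the others. The latter clusters are more than $2\rho$ apart, so the ball meets at most two clusters. Finally, $q\tau\le c_1c_2\Lambda/2+2\tau\le c_1\ln(1/\tau)$. Thus (4) holds, and $1/h=2K/\tau\le CN/\Lambda$.

For bounded $\Lambda$, use all agents as a single cluster, with $K=N$ and a small constant $\tau$. This gives $1/h\le CN$ and completes item 1.

***(Part 2)*** We construct an admissible $f$ forward in time, using the programs currently stored. Since the control layer is deterministic, the result is a fixed admissible signal that reproduces the same run. This part needs no attack.

A control layer can leave slots unused. So if some slot length $h\ge h_0$ keeps all trajectories bounded, then so does $h/\lfloor h/h_0\rfloor$. To exclude all $h\ge h_0$, it therefore suffices to exclude $h\in[h_0,2h_0]$.

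*(Subpart 2.1 – Forecasts)* Let $\lambda_i$ be an eigenvalue of $A_i$ with largest real part, and let $v_i$ be a unit left eigenvector. Let $a$ be the minimum of this real part over $\mathcal M$. Fix $b<a$ and put

$$\mu=a-b,\qquad\mu_i=\lambda_i-b,\qquad y_i=e^{-bt}v_i^*x_i.$$

In this part $a>0$, and we take $b=a/2$. In Part 3, any $b<a$ will do.

By controllability and compactness, some entry of $v_i^*B_i$ has modulus at least a constant $\beta>0$. Choose the phase of $v_i$ so that this entry is positive. Through the corresponding component of $f_i$, we can add to $\dot y_i$ any real signal $\omega_i$ with

$$|\omega_i|\le\beta\gamma\sum_{j\in\mathcal N_i}e^{-bt}\|x_j\|. \tag{11}$$

Note that $|y_j|\le e^{-bt}\|x_j\|$. We set $f_i=0$ whenever nothing else is specified.

The *forecast* $\bar y_i$ made at time $t_0$ is the continuation of $y_i$ under the stored program with $f_i=0$. At a slot time, it is made before that time's packet arrives. An update changes only the forecasts of its recipients. We start with $|y_i(0)|\ge1$ for all $i$, so all initial forecasts have modulus at least one forever.

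In the absence of an update, applying $\omega_i$ on $[t_0,t]$ changes the forecast for times $s\ge t$ to

$$\bar y_i(s)+e^{\mu_i(s-t_0)}\zeta,\qquad\zeta=\int_{t_0}^te^{-\mu_i(t'-t_0)}\omega_i(t')\,dt'. \tag{12}$$

Let $I\subset[t_0,\infty)$ be an interval with midpoint $t_I$. If (12) has mean modulus less than $\ell$ on $I$ for two values $\zeta,\zeta'$, then the triangle and Jensen inequalities give

$$|\zeta-\zeta'|\le2\ell e^{-\mu(t_I-t_0)}. \tag{13}$$

So a mean of at least $\ell$ is ensured by keeping $\operatorname{Re}\zeta$ outside an open interval of that length. Fix $\sigma_0\in(0,1]$ such that $\operatorname{Re}e^{-\mu_is}\ge1/2$ for $0\le s\le\sigma_0$, uniformly on $\mathcal M$.

Divide time into windows $[r\sigma,(r+1)\sigma)$, where $\sigma\le\sigma_0$. An agent is *$\ell$-stocked* at the start of a window if its forecast has mean modulus at least $\ell$ on this and every later window. It stays so while it is neither disturbed nor updated.

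Let $i$ be $\ell$-stocked and $j\in\mathcal N_i$, and suppose that neither is updated in the current window. Apply $\omega_j=\vartheta\beta\gamma|y_i|$ with a constant $\vartheta\in[-1,1]$. As $\vartheta$ varies, $\operatorname{Re}\zeta$ covers an interval of length at least $\beta\gamma\sigma\ell$. By (13), the values that may fail to make $j$ $\ell'$-stocked have measure at most $2\ell'/(\mu\sigma)$. Hence

$$\text{agent }j\text{ can be made }c_0\sigma^2\ell\text{-stocked in one window},\qquad c_0=\min\{1/2,\beta\gamma\mu/4\}. \tag{14}$$

*(Subpart 2.2 – The bound $N/\ln N$)* Take a maximal disjoint family of connected sets of $k+1$ agents. Every agent is within distance $k$ of one of these sets, so there are at least $cN$ of them. Use windows of length $\sigma=h/k$.

We keep all agents of each set stocked at a common level at slot times. A packet leaves at least one agent of the set untouched. By (14), the others can be restocked one by one within that slot, which multiplies the level by $(c_0h^2/k^2)^k$. Each packet touches at most $k$ sets. At a slot time $t$, some set therefore has a level $\ell$ with

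$$\ln\ell\ge-\frac{Ct\ln(1/h)}{Nh}.$$

The forecast of an untouched agent of that set is realized in the next slot. Since $\|x_i\|\ge e^{bt}|y_i|$, the state is unbounded if $b>C\ln(1/h)/(Nh)$. This holds on $[h_0,2h_0]$ for $h_0=C'\ln N/N$, with $C'$ and then $N$ large. Thus $R_k\ge cN/\ln N$.

*(Subpart 2.3 – The bound involving $\iota$)* Put $\psi=\iota/(2N\log_2(4N/\iota))\le1/4$. We claim that $\mathcal G$ has an induced subgraph $\mathcal H$ with $M>\iota/2$ vertices in which every set $S$ with $|S|\le M/2$ has at least $\psi|S|$ outside neighbors.

Suppose not. Starting from $\mathcal G$, split each piece larger than $\iota/2$ by deleting the outside neighbors of a violating set $S$, and charge these deletions equally to the vertices of $S$. Each charge is less than $\psi$. A vertex is charged fewer than $\log_2(4N/\iota)$ times, because its piece at least halves each time. In the end fewer than $\iota/2$ vertices are deleted, and all pieces have size at most $\iota/2$. This contradicts the definition of $\iota$.

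Use windows of length $\sigma_0$. We maintain a set $S_r\subseteq\mathcal H$ of $\ell_r$-stocked agents, with $S_0=\mathcal H$ and $\ell_0=1$. If $|S_r|>M/2$, apply no disturbance and keep the level. Otherwise, apply (14) to every outside neighbor of $S_r$ in $\mathcal H$, and multiply the level by $c_0\sigma_0^2$. Call the latter a spreading window. Then discard all agents that were updated, or whose supplying neighbor was updated. There are at most $\delta=k(D+1)(\sigma_0/h+1)$ of them.

Thus $|S_{r+1}|\ge|S_r|-\delta$, with an additional gain of $\psi|S_r|$ in a spreading window. If $\delta\le\psi M/4$, induction gives $|S_r|\ge M/4$. Summing the increments shows that at most $4r\delta/(\psi M)$ of the first $r$ windows are spreading. Some agent of $S_r$ is not updated in window $r$, so in that window $\|x\|_\infty$ reaches

$$e^{b\sigma_0r}(c_0\sigma_0^2)^{4r\delta/(\psi M)}.$$

Boundedness therefore requires $\delta\ge c\psi M$, that is, $1/h\ge c\psi\iota-C$. Together with Subpart 2.2, this proves the inequality in item 2.

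The equivalence in item 2 now follows from the two bounds. By [12], for $0<\varepsilon\le1$, deleting $O(\sqrt{N/\varepsilon})$ suitable vertices from a planar graph leaves components of size at most $\varepsilon N$. Taking $\varepsilon=N^{-1/3}$ gives $\iota=O(N^{2/3})$, which proves the planar statement.

***(Part 3)*** We begin with the upper bound. For the lower bound, we let a small group of agents produce growth, while many pairs of neighbors preserve it against updates.

*(Subpart 3.1 – Upper bound)* Fix $\epsilon\in(0,1/2]$, $\bar\nu>\nu$ and an integer $r>d$. Use the checkerboard coloring, so $\chi=2$. Put $\rho=\lceil\ln^2N\rceil$ and $w=4r\rho$. Take $r$ tilings of $\mathbb Z^d$ by cubes of side $w$, shifted by $4\rho l(1,\dots,1)$ for $0\le l<r$. The clusters are the nonempty intersections of these cubes with the grid.

In each coordinate, at most one tiling cuts a given ball of radius $\rho$. We may thus take

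$$s_1=r-d,\qquad s_2=2^dr,\qquad K=w^d/2,\qquad q\le(1+o(1))\frac{rN}{2K}.$$

Set

$$h=(1-\epsilon)^3\Big(1-\frac dr\Big)\frac{2\eta\ln N}{\bar\nu N},\qquad\tau=h\Big\lceil\frac K{1-\epsilon}\Big\rceil.$$

Then $\ln(1/\tau)\sim\ln N$ and $\bar\nu q\tau\le(1+o(1))(1-\epsilon)^2\eta s_1\ln N$. By (3), Part 1 applies, and (4) holds for large $N$. Letting $\epsilon\to0$, $r\to\infty$ and $\bar\nu\to\nu$ gives the upper bound.

*(Subpart 3.2 – A finite core with nearly full growth)* Fix $0<\nu_0<\nu$. We claim that there is a cube $\mathcal Z$ of even side with the following property. For every $o\in\mathcal Z$, all large $t$ and every $\xi\in\mathbb R^n$, some admissible couplings within $\mathcal Z$ have an open-loop transition matrix $\Phi$ with

$$\|\Phi_{oo}(t)\xi\|\ge ce^{\nu_0t}\|\xi\|. \tag{15}$$

For a given cube, let $\mathcal R_{ji}(t)$ be the absolutely convex hull of all possible blocks $\Phi_{ji}(t)$. We use two facts.

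First, $\mathcal R_{lj}(t')\mathcal R_{ji}(t)\subseteq\mathcal R_{li}(t+t')$. To see this, let $\Sigma=\operatorname{diag}(\varsigma_iI_n)$ with independent uniform signs $\varsigma_i$. If $\Phi'$ is a possible transition matrix, so is $\Sigma\Phi'\Sigma$, and

$$\mathbb E\big[\varsigma_l\varsigma_j(\Sigma\Phi'\Sigma\Phi)_{li}\big]=\Phi'_{lj}\Phi_{ji}.$$

Second, for neighbors $i,j$, the set $\mathcal R_{ji}(1)\xi$ contains the ball of radius $c_3\|\xi\|$ about the origin, where $c_3>0$ depends only on $A,B,\gamma$. Indeed, using only $\Delta_{ji}$, we can give agent $j$ any input bounded by $c\|\xi\|$, and $(A,B)$ is controllable. By going to a neighbor and back, we can therefore turn a vector in any direction in time $2$, at the cost of a factor $c_3^2$.

By (3), for each $T\ge1$ there are a finite set $V\subset\mathbb Z^d$, couplings on $V$, and $j\in V$ with $\sum_i\|\Phi_{ji}(T)\|\ge e^{\nu T}/2$. Gronwall's inequality with exponential weights gives $\|\Phi_{ji}(T)\|\le e^{CT-\operatorname{dist}(i,j)}$. Hence $O(T^d)$ terms carry half of the sum, and some $i$ has $\|\Phi_{ji}(T)\|\ge cT^{-d}e^{\nu T}$, with $c$ independent of $T$.

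Let $\mathcal Z$ contain $V$ and its image under the reflection $l\mapsto i+j-l$. The same gain is then available from $j$ to $i$. So, for every $\xi$, the set $\mathcal R_{ii}(2T+4)\xi$ contains a vector of norm at least $(cc_3^2T^{-d}e^{\nu T})^2\|\xi\|$. Fix $T$ so large that this exceeds $e^{\nu_0(2T+4)}\|\xi\|$.

Now travel from $o$ to $i$, repeat this round trip, return to $o$, and use zero couplings for the bounded time that remains. This gives (15) for an element of $\mathcal R_{oo}(t)$. By convexity of the norm, it also holds for an actual transition matrix.

*(Subpart 3.3 – Handovers)* From now on $k=1$, $h$ is small and $L=\ln(1/h)$. We use (11)–(13), and let $\sigma$ be a multiple of $h$ in $[\sigma_0/4,\sigma_0/2]$.

A forecast is *$\ell$-charged* at a slot time $t$ if its mean modulus is

- at least $\ell$ on $[t,t+rh]$ for every integer $r\ge1$, and
- at least $h\ell$ on every single slot after $t$.

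It is *fully $\ell$-charged* at $t$ if, in addition, it is $\ell$-charged at three quarters or more of the slot times in $[t,t+\sigma)$. We use the same words for an agent, referring to its forecast made at $t$.

The first requirement holds if the mean is at least $2\ell$ whenever $r$ is a power of two. By (13), the forecast (12) is therefore $\ell$-charged at $t$ unless $\operatorname{Re}\zeta$ lies in an open set $\mathcal E_t(\ell)$. This set is known at time $t_0$, and

$$|\mathcal E_t(\ell)|\le\sum_{r\ge0}4\ell e^{-\mu2^{r-1}h}+\sum_{r\ge0}2h\ell e^{-\mu(r+1/2)h}\le C_0L\ell.$$

By Markov's inequality over the slot times in $[t,t+\sigma)$, the exceptional set for being fully $\ell$-charged has measure at most $5C_0L\ell$. Put $\kappa=\beta\gamma/(7C_0L)\le1$.

Let $i,j$ be neighbors, and let $t_0,t_1$ be slot times with $\sigma\le t_1-t_0\le2\sigma$. Suppose that $i$ is $\ell$-charged at $t_0$ and is left undisturbed. Let $G\ge|\bar y_i|$ be integrable on $[t_0,t_1]$, and put $\Gamma=\int_{t_0}^{t_1}G\ge\sigma\ell$. We claim that there is a signal $|\omega_j|\le\beta\gamma G$, called a *handover*, such that, as long as neither agent is updated:

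- **(H1)** both agents are $\kappa h\ell$-charged at every slot time in $(t_0,t_1]$;
- **(H2)** agent $j$ is fully $\kappa\Gamma$-charged at $t_1$.

For $i$, (H1) holds because all of its slot means are at least $h\ell$. For $j$, in the $r$th slot we can change $\operatorname{Re}\zeta$ by any amount in $[-g_r,g_r]$, where $g_r$ is $\beta\gamma/2$ times the integral of $G$ over that slot. Define the compact sets

$$E_0=\{0\},\qquad E_r=\big(E_{r-1}+[-g_r,g_r]\big)\setminus\mathcal E_{t_0+rh}(\kappa h\ell).$$

Each point of $E_r$ can be reached while respecting (H1). Adding $[-g_r,g_r]$ to a nonempty compact set increases its measure by at least $2g_r$. Since $\int_{t_0}^{t_0+rh}G\ge rh\ell$, induction gives

$$|E_r|\ge\beta\gamma\int_{t_0}^{t_0+rh}G-rC_0L\kappa h\ell\ge\frac67\beta\gamma\int_{t_0}^{t_0+rh}G>0.$$

The last set has measure at least $\frac67\beta\gamma\Gamma$, whereas (H2) excludes a set of measure at most $\frac57\beta\gamma\Gamma$. This proves the claim.

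*(Subpart 3.4 – Pairs and transfers)* Pack the grid with disjoint cubes of a large fixed even side, called *blocks*. Each block has a copy of the core $\mathcal Z$ in a corner. Its other agents form a connected set, which we partition into $p$ pairs of neighbors. For any $\epsilon>0$, large enough blocks give $N_p\ge(1-\epsilon)N/2$ pairs in total when $N$ is large. We use no couplings between blocks. Constants may now depend on the block size.

Each pair always has a *holder* $i$, a *level* $\ell$, and a handover in progress that ends at a multiple of $\sigma$. Initially the level is one, and the holder is a member that is not updated at time zero. By default, handovers are *plain*, meaning that $G=|\bar y_i|$. They are admissible by (11). The rules are:

- If a member is updated, the other member becomes the holder at level $\kappa h\ell$, by (H1), and a new handover starts.
- Otherwise, when the handover ends, $j$ becomes the holder at level $\kappa\Gamma\ge\kappa\sigma\ell$, by (H2), and a new handover starts.

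We also need to raise a pair's level from outside, in such a way that one update never damages two pairs. Suppose that the holder $i$ is fully $\ell$-charged at $t_0$. Call a slot in $[t_0,t_0+\sigma)$ *good* if the forecast of $i$ is $\ell$-charged at its start. Let $i'\ne i$ be a neighbor of $j$ in the block whose trajectory on this interval does not depend on $\omega_j$. A *fed* handover has length $\sigma$ and uses

$$G=|\bar y_i|+\mathbf 1_{\rm good}\,e^{-bt}\|x_{i'}\|,$$

where $x_{i'}$ is computed under the assumption that the block receives no update.

Suppose that an update arrives elsewhere in the block during a fed handover. We keep the planned $\omega_j$ until the first good slot that starts at or after the update. This is admissible, since $G=|\bar y_i|$ on the slots in between. At that good slot we start a plain handover with the same holder and the same level. If no good slot remains, the handover ends as planned. Thus an update lowers the level only of the pair that receives it.

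Starting from any multiple of $\sigma$, and in the absence of updates, a pair can make either member a fully charged holder exactly $4\sigma$ later. It finishes its current handover, and then fills the remaining time with an odd or even number of handovers of lengths $\sigma$ and $2\sigma$.

For two adjacent pairs, we can therefore arrange a fed handover in which $i'$ is the holder of the other pair, is fully $\ell'$-charged, and runs a plain handover. At least half of the slots are good for both holders, so $\Gamma\ge\sigma\ell'/2$. In this way, within an update-free time $5\sigma$, a pair *transfers* its level to an adjacent pair, losing at most a factor $L^{C}$.

*(Subpart 3.5 – The entire time)* Divide time into frames of length $F\sim\sqrt L$, with $F$ a multiple of $\sigma$. In each block, fix a core agent $o$ adjacent to an agent $o'$ of a pair. At the start of every frame, compute the following plan under the assumption that the block will receive no update.

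1. Transfer the largest level in the block, say $\ell$, along a path of pairs to the pair of $o'$, and make $o'$ its holder.
2. For a time $\sigma$, apply $\omega_o=\pm\beta\gamma|y_{o'}|$. The two signs give core states $x^0\pm\xi$, where $\xi$ is supported at $o$ and $e^{-bt}\|\xi_o\|\ge L^{-C}\ell$.
3. For a time $F-O(1)$, apply in the core the couplings that (15) provides for $\xi_o$. By linearity, the two core trajectories remain of the form $x^0\pm\xi$, where $\xi$ is an open-loop solution.
4. Switch off the core couplings and run a fed handover with $j=o'$ and $i'=o$. During it, $e^{-bt}\|\xi_o\|\ge L^{-C}e^{(\nu_0-b)F}\ell$. The good slots do not depend on the sign in step 2, and $\|x_o^0+\xi_o\|+\|x_o^0-\xi_o\|\ge2\|\xi_o\|$. So one sign gives $\Gamma\ge L^{-C}e^{(\nu_0-b)F}\ell$. The plan uses that sign.
5. Transfer the resulting level to all pairs along a spanning tree, finishing a time $\sigma$ before the frame ends.

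All steps except the third take $O(1)$ time. If the block receives an update, we abandon the plan for that frame. The core is then left undisturbed, and the pairs follow the rules of Subpart 3.4.

Let $\Pi_r$ be the mean logarithm of the $p$ levels during the last slot of frame $r$, with $\Pi_0=0$. If the block receives no update in that frame, the plan gives

$$\Pi_r-\Pi_{r-1}\ge(\nu_0-b)F-O(\ln L).$$

Suppose instead that it receives $U\ge1$ updates. Each costs at most one pair a factor $\kappa h$, and each pair completes at most $F/\sigma+1$ handovers. So

$$\Pi_r-\Pi_{r-1}\ge-\frac Up\ln\frac1{\kappa h}-O(F\ln L).$$

Since $p$ is fixed, $\ln L=o(F)$ and $F\ln L=o(L)$, both cases imply

$$\Pi_r-\Pi_{r-1}\ge(\nu_0-b-o(1))F-(1+o(1))\frac{UL}p, \tag{16}$$

uniformly over blocks and frames as $h\to0$.

Now apply the attack with period $\tau_f$ and duty cycle $1/\tau_d$. At most $(\eta/h+1/\tau_f)(t+\tau_f)$ packets are delivered by time $t=rF$. Sum (16) over frames and average over blocks. Some block then has

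$$bt+\Pi_r\ge\Big(\nu_0-o(1)-(1+o(1))\frac{\eta L}{N_ph}\Big)t-C_N, \tag{17}$$

where $C_N$ does not depend on $t$. In each slot, a holder follows its forecast, whose mean modulus there is at least $h$ times its level. Hence $\|x\|_\infty$ reaches $c\,h\,e^{bt+\Pi_r}$ in the last slot of frame $r$.

Let $h_0=(1+\epsilon)\eta\ln N/(\nu_0N_p)$ and $h\in[h_0,2h_0]$. Then $L\sim\ln N$, so the coefficient of $t$ in (17) is positive for large $N$, and the trajectory is unbounded. By the observation at the start of Part 2, every $h\ge h_0$ is excluded. Therefore

$$R_1\ge\frac{1-\epsilon}{1+\epsilon}\,\frac{\nu_0N}{2\eta\ln N}.$$

Letting $\epsilon\to0$ and $\nu_0\to\nu$ completes item 3. ∎

## References

[1] Rezaei V., "Event-Triggered Distributed Stabilization of Interconnected Multiagent Systems with Abnormal Agent and Control Layers: Theoretical Analysis," arXiv, Sep 2021; companion to a paper in *IEEE Conference on Decision and Control*, 2021.

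[2] De Persis C., Tesi P., "Input-to-State Stabilizing Control under Denial-of-Service," *IEEE Transactions on Automatic Control*, 60, 2015.

[3] Feng S., Tesi P., "Resilient Control under Denial-of-Service: Robust Design," *Automatica*, 79, 2017.

[4] Feng S., Tesi P., De Persis C., "Towards Stabilization of Distributed Systems under Denial-of-Service," arXiv:1709.03766, 2017.

[5] Walsh G., Ye H., Bushnell L., "Stability Analysis of Networked Control Systems," *IEEE Transactions on Control Systems Technology*, 10, 2002.

[6] Tabbara M., Nešić D., Teel A., "Stability of Wireless and Wireline Networked Control Systems," *IEEE Transactions on Automatic Control*, 52, 2007.

[7] Drakopoulos K., Ozdaglar A., Tsitsiklis J., "An Efficient Curing Policy for Epidemics on Graphs," arXiv:1407.2241, 2014.

[8] Pearson J., Hespanha J., Liberzon D., "Control with Minimal Cost-per-Symbol Encoding and Quasi-Optimality of Event-Based Encoders," *IEEE Transactions on Automatic Control*, 62, 2017.

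[9] Hochbaum D., Maass W., "Approximation Schemes for Covering and Packing Problems in Image Processing and VLSI," *Journal of the ACM*, 32, 1985.

[10] Böttcher J., Pruessmann K., Taraz A., Würfl A., "Bandwidth, Expansion, Treewidth, Separators and Universality for Bounded-Degree Graphs," *European Journal of Combinatorics*, 31, 2010.

[11] Barefoot C., Entringer R., Swart H., "Vulnerability in Graphs: A Comparative Survey," *Journal of Combinatorial Mathematics and Combinatorial Computing*, 1, 1987.

[12] Lipton R., Tarjan R., "Applications of a Planar Separator Theorem," *SIAM Journal on Computing*, 9, 1980.
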